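# Tight Anytime Rates for the Last Iterate of Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent with Momentum (SGDM) is often run without a preset number of iterations, and its last iterate is returned. For unconstrained convex Lipschitz problems, Li (2022) proved that constant momentum with polynomial stepsizes misses the optimal rate $O(1/\sqrt T)$, while a variant with increasing momentum and shrinking updates attains it. We determine how much of each ingredient is needed.

First, we prove a lower bound for every predetermined schedule of stepsizes, momentum factors and shrinking factors, with exact subgradients. Second, we show that for every regular momentum schedule $\beta_t$, the best anytime rate over all stepsizes and shrinking factors is $\sqrt{(1+\ln(T(1-\beta_T)))/T}$, up to universal constants. Third, we show that without shrinking, a rate $\varphi_T/\sqrt T$ with nondecreasing $\varphi_T$ is attained by some schedule if and only if $\sum_T 1/(T\varphi_T^2)<\infty$. Hence increasing momentum and shrinking updates are both necessary for the optimal rate.

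## 1 Introduction

We study the updates

$$
m_t=\beta_t m_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\lambda_t(x_t-x_1)-\eta_t m_t, \tag{1}
$$

where $m_0=0$ and $g_t$ is a stochastic subgradient of a convex function $f$ at $x_t$. A *schedule* is an infinite deterministic sequence of stepsizes $\eta_t\ge0$, momentum factors $\beta_t\in[0,1)$ and shrinking factors $\lambda_t\in[0,1]$. The choice $\lambda_t\equiv0$ gives the usual SGDM. If also $\beta_t\equiv0$, we get SGD.

Our starting point is Chapter 4 of Li (2022); see also Li, Liu and Orabona (2022). Its lower bound says that for $\beta_t\equiv\beta$, $\lambda_t\equiv0$ and $\eta_t=ct^{-\alpha}$ with $0\le\alpha\le\frac12$, the last iterate can have error $\Omega((1-\beta)^2c\ln T/T^\alpha)$. The same chapter obtains the rate $O(1/\sqrt T)$ with an algorithm based on Follow-the-Regularized-Leader (FTRL), which is (1) with $\beta_t=1-1/t$ and $\lambda_t=1/(t+1)$.

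These results leave open whether other stepsizes, a slower increase of the momentum, or increasing momentum alone would also remove the logarithm. We show that none of them does, and we find the best rate that remains possible. Table 1 gives a comparison.

**Table 1.** Anytime last-iterate rates for convex Lipschitz functions. "Best" means optimized over all predetermined sequences.

| Momentum | Stepsizes | Shrinking | Rate | Reference |
|---|---|---|---|---|
| constant | $t^{-\alpha}$ | none | $\Omega((1-\beta)^2\ln T/T^\alpha)$ | Li (2022) |
| $1-1/t$ | $\Theta(1/\sqrt t)$ | $1/(t+1)$ | $O(1/\sqrt T)$ | Li (2022) |
| none | best | none (bounded domain) | $\Theta(\sqrt{\ln T/T})$ | Kornowski and Shamir (2026) |
| constant | $t^{-\alpha}$ | none | $\Omega(\ln((1-\beta)T)/T^\alpha)$ | Corollary 1 |
| any regular | best | best | $\Theta(\sqrt{(1+\ln(T(1-\beta_T)))/T})$ | Corollary 3 |
| best | best | none | $O(\varphi_T/\sqrt T)$ iff $\sum_T 1/(T\varphi_T^2)<\infty$ | Corollary 4 |

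### 1.1 Contributions

- In Section 4.1, we prove a lower bound for every schedule. In the setting of Li (2022), it removes the factor $(1-\beta)^2$ from the leading term.
- In Section 4.2, we lower bound the anytime error in terms of the momentum alone. In Section 5, we match this bound for every regular momentum schedule. This is our main result.
- In Section 4.3, we lower bound the anytime error in terms of the shrinking alone. Without shrinking, no momentum schedule attains even $O(\sqrt{\ln T/T})$.

The lower bounds use exact subgradients, and the upper bounds allow noise.

### 1.2 Notation

Norms are Euclidean, $\mathbb E_t$ is the expectation given $g_1,\dots,g_{t-1}$, and $\ln_+x=\max(0,\ln x)$. Empty products equal $1$, and $0/0=0$.

## 2 Related Work

**Lower bounds.** Harvey et al. (2019) showed that the bound $O(\ln T/\sqrt T)$ of Shamir and Zhang (2013) is tight for SGD with stepsizes $1/\sqrt t$. Li (2022) adapted their function to constant momentum. Jain et al. (2021) removed the logarithm when $T$ is known and conjectured that stepsizes cannot do so otherwise. Kornowski and Shamir (2026) proved this conjecture: the best anytime rate of projected SGD is $\Theta(\sqrt{\ln T/T})$.

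Their paper is the closest to ours. We use the function of Harvey et al. with schedule-dependent coefficients, as they do, and we borrow their strategy of bounding the total stepsize on dyadic intervals. They do not treat momentum or shrinking. For smooth functions, Ma and Zhang (2026) prove a lower bound for the Heavy Ball method with arbitrary schedules, also working with the weights of the gradients in the last iterate.

**Summability conditions.** The criterion $\sum_T1/(T\varphi_T^2)<\infty$ is not new. Li, Chen and Wang (2026) proved an equivalent one for time-uniform, high-probability bounds for SGD on smooth convex functions with noisy gradients. Peng, Tang and Jia (2026) study the cost of an unknown horizon under heavy-tailed noise, including for momentum variants. Theorem 3 shows that on Lipschitz functions the obstruction is present without noise and for every momentum schedule. It also quantifies the shrinking needed to remove it.

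**Upper bounds for the last iterate.** Nesterov and Shikhman (2015), Cutkosky (2019) and Li (2022) obtain $O(1/\sqrt T)$ with momentum of the form $1-\Theta(1/t)$. Without shrinking, Sebbouh et al. (2021) obtain $O(\ln T/\sqrt T)$ for smooth functions when $T$ is unknown. Zamani and Glineur (2025) give exact rates for the subgradient method. We are not aware of earlier matching bounds for momentum between constant and $1-\Theta(1/t)$.

## 3 Assumptions

**Assumption A.** The function $f:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, and it has a minimizer $x^\star$ with $\|x_1-x^\star\|\le D$. We write $f^\star=f(x^\star)$.

**Assumption B.** $\mathbb E_t[g_t]\in\partial f(x_t)$ and $\mathbb E_t\|g_t\|^2\le G^2$.

For a given schedule, let $\overline{\mathcal E}_T$ be the supremum of $\mathbb E f(x_{T+1})-f^\star$ over all dimensions and all instances satisfying A and B. Let $\mathcal E_T\le\overline{\mathcal E}_T$ be the same supremum over deterministic choices $g_t\in\partial f(x_t)$. In the proofs we take $x_1=0$ and $G=D=1$. The general case follows by multiplying the stepsizes by $D/G$ and the errors by $GD$.

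The form (1) also covers $m_t=\beta'_tm_{t-1}+\alpha_tg_t$ with $\beta_t'\ge0$ and $\alpha_t>0$. Indeed, we can divide $m_t$ by the sum of its coefficients and absorb that sum into $\eta_t$.

The next assumption is used only in Theorem 4 and Corollary 3.

**Assumption C (regular momentum).** The sequence $\beta_t$ is nondecreasing. For all large $t$, the sequence $k_t=t(1-\beta_t)$ is nondecreasing and at least $1$.

## 4 Lower Bounds for SGDM

### 4.1 A Lower Bound for Every Schedule

Define
$$
\kappa_{k,s}=(1-\beta_s)\prod_{i=s+1}^k\beta_i,\qquad \rho_{k,t}=\prod_{i=k+1}^t(1-\lambda_i),\qquad w_{t,s}=\sum_{k=s}^t\rho_{k,t}\,\eta_k\,\kappa_{k,s}.
$$
Unrolling (1) gives $x_{t+1}=x_1-\sum_{s\le t}w_{t,s}g_s$. Note that $\sum_{s=j}^k\kappa_{k,s}=1-\prod_{i=j}^k\beta_i\le1$. Set
$$
S_{t,j}=\sum_{s=j}^tw_{t,s},\qquad W_t=S_{t,1},\qquad \Phi_t=\sum_{j=1}^t\frac{w_{t,j}^2}{S_{t,j}}.
$$
Since $S_{t,j}$ is nonincreasing in $j$, the Cauchy–Schwarz inequality gives
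$$
\Phi_t\ \ge\ \frac{\sum_{s=j}^tw_{t,s}^2}{S_{t,j}}\ \ge\ \frac{S_{t,j}}{t-j+1},\qquad 1\le j\le t. \tag{2}
$$

**Theorem 1 (Lower bound for every schedule).** *For every schedule and every $T\ge1$,*
$$
\mathcal E_T\ge\frac{G^2\Phi_T}{12}\qquad\text{and}\qquad \mathcal E_T\ge\min\left(\frac{GD}2,\frac{D^2}{4W_T}\right).
$$

**Corollary 1.** *Let $\beta_t\equiv\beta$, $\lambda_t\equiv0$ and $\eta_t=ct^{-\alpha}$, with $c>0$ and $0\le\alpha\le\frac12$. Then*
$$
\mathcal E_T\ge\frac{cG^2}{24\,T^\alpha}\ln\frac{(1-\beta)T}{1+\beta}.
$$

Here the coefficient of $\ln T$ does not depend on $\beta$.

The difficulty with a general schedule is that the weight of each gradient keeps changing. The following lemma lets us control the whole trajectory through the final weights.

**Lemma 1.** *If $j\le s\le t\le T$, then $w_{T,j}\,w_{t,s}\le w_{t,j}\,w_{T,s}$.*

*Proof.* For every $s\le t$, splitting the sum that defines $w_{T,s}$ at $t$ gives
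$$
w_{T,s}=\rho_{t,T}\,w_{t,s}+Q_{t,T}\,\kappa_{t,s},\qquad Q_{t,T}=\sum_{k=t+1}^T\rho_{k,T}\,\eta_k\prod_{i=t+1}^k\beta_i\ge0. \tag{3}
$$
Hence $w_{t,j}w_{T,s}-w_{T,j}w_{t,s}=Q_{t,T}(w_{t,j}\kappa_{t,s}-\kappa_{t,j}w_{t,s})$. For $s\le k\le t$ we have $\kappa_{k,j}\kappa_{t,s}=\kappa_{t,j}\kappa_{k,s}$. The last parenthesis therefore equals $\sum_{k=j}^{s-1}\rho_{k,t}\eta_k\kappa_{k,j}\kappa_{t,s}\ge0$. ∎

*Proof of Theorem 1.* For the second bound, take $f(x)=a|x-1|$ on $\mathbb R$ with $a=\min(1,1/(2W_T))$. Then $|x_{T+1}|\le aW_T\le\frac12$, so the error is at least $a/2$.

For the first bound, assume $\Phi_T>0$ and let $J=\{j\le T:S_{T,j}\ge\Phi_T/2\}$. The indices outside $J$ form a suffix, so
$$
\sum_{j\notin J}\frac{w_{T,j}^2}{S_{T,j}}\le\sum_{j\notin J}w_{T,j}<\frac{\Phi_T}2 .
$$
Let $b=\sqrt{2/3}$. Set $a_j=b\,w_{T,j}/(2S_{T,j})$ for $j\in J$, and $a_j=0$ otherwise. Then
$$
\sum_ja_j^2\le\frac{b^2}4\cdot\frac2{\Phi_T}\sum_{j\in J}\frac{w_{T,j}^2}{S_{T,j}}\le\frac{b^2}2 .
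$$
With $e_1,\dots,e_T$ the standard basis of $\mathbb R^T$ and $e_{T+1}=0$, define
$$
h_i=\sum_{j<i}a_je_j-b\,e_i,\qquad f(x)=\max\Big(0,\ \max_{1\le i\le T+1}\langle h_i,x\rangle\Big).
$$
We have $\|h_i\|^2\le3b^2/2=1$, and $x_1=0$ is a minimizer with $f^\star=0$.

We show by induction that $g_s=h_s$ is a valid choice of subgradients. Suppose it has been made for $s\le t$, where $0\le t\le T$. Then $x_{t+1,j}=0$ for $j>t$. For $j\le t$, summing Lemma 1 over $s=j,\dots,t$ gives $w_{T,j}S_{t,j}\le w_{t,j}S_{T,j}$. Hence
$$
x_{t+1,j}=b\,w_{t,j}-a_j\sum_{s=j+1}^tw_{t,s}\ \ge\ b\,w_{t,j}-a_jS_{t,j}\ \ge\ \frac b2\,w_{t,j}\ge0 .
$$
So $\langle h_{t+1},x_{t+1}\rangle=\sum_{j\le t}a_jx_{t+1,j}$ is nonnegative and at least $\langle h_i,x_{t+1}\rangle$ for every $i$. Thus $h_{t+1}\in\partial f(x_{t+1})$, which completes the induction. At $t=T$ we obtain
$$
f(x_{T+1})\ge\frac{b^2}4\sum_{j\in J}\frac{w_{T,j}^2}{S_{T,j}}\ge\frac{\Phi_T}{12}.\qquad∎
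$$

**Remark.** If $\eta_t>0$ and $\lambda_t<1$ for all $t$, then all the weights are positive. The subgradients above then come from a fixed oracle, which returns the active $h_i$ of smallest index.

*Proof of Corollary 1.* With $n=T-s+1$, we have $w_{T,s}\ge\eta_T(1-\beta^n)$ and
$$
S_{T,s}\le\sum_{k=s}^T\eta_k\le\eta_T\sum_{k=s}^T\sqrt{T/k}\le2n\eta_T .
$$
Therefore
$$
\Phi_T\ge\frac{\eta_T}2\sum_{n=1}^T\frac{(1-\beta^n)^2}n\ge\frac{\eta_T}2\Big(\ln T-\sum_{n\ge1}\frac{2\beta^n-\beta^{2n}}n\Big)=\frac{\eta_T}2\ln\frac{(1-\beta)T}{1+\beta}.\qquad∎
$$

### 4.2 Increasing Momentum Is Necessary

**Theorem 2.** *For every schedule and every $N\ge1$, with $\bar\beta_N=\max_{t\le N}\beta_t$,*
$$
\max_{\sqrt N\le T\le N}\sqrt T\,\mathcal E_T\ \ge\ \frac{GD}{210}\sqrt{1+\ln_+\big(N(1-\bar\beta_N)\big)} .
$$

None of the three sequences has to be monotone. The proof shows that $\Phi_T$ can be small at all these times only if $W_N$ is small, and then the second bound of Theorem 1 applies.

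**Lemma 2.** *Let $\tau\ge1$ be an integer, $N\ge4\tau$ and $\psi>0$. Assume that $\lambda_t=0$ and $\beta_t\le1-1/\tau$ for $t\le N$, and that $\Phi_T\le\psi/\sqrt T$ for $\sqrt N\le T\le N$. Then*
$$
W_N\le\frac{450\,\psi\sqrt N}{\ln(N/\tau)}.
$$

*Proof.* Write $u_s=w_{N,s}$ and $n_0=\lceil\sqrt{N\tau}\rceil$. Then $\max(2\tau,\sqrt N)\le n_0\le2\sqrt{N\tau}\le N$. Fix an integer $n\in[n_0,N]$, and set $\delta=\psi/\sqrt n$ and $B=8\tau\delta$.

*Step 1: the weights at time $T$ are close to the final ones.* Let $T\in[n,N]$. For $T-\tau<k\le T$ we have $\sum_{s=k-\tau+1}^k\kappa_{k,s}\ge1-e^{-1}\ge\frac12$. By (2),
$$
\sum_{k=T-\tau+1}^T\eta_k\le2S_{T,T-2\tau+1}\le4\tau\Phi_T\le4\tau\delta .
$$
Cut $[T,N]$ into consecutive blocks of length $\tau$, the last one possibly shorter, and apply this bound to each block. We get
$$
\eta_T+Q_{T,N}\le\sum_{k=T}^N\eta_k(1-1/\tau)^{k-T}\le4\tau\delta\sum_{l\ge0}e^{-l}\le B .
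$$
By (3), $u_s\ge w_{T,s}$ for $s\le T$, and
$$
u_T\le B,\qquad \sum_{s\le T}(u_s-w_{T,s})\le B. \tag{4}
$$

*Step 2: one dyadic interval.* Let $n'=\min(2n,N)$, $I=(n,n']$ and $U=\sum_{s\in I}u_s$. We claim that
$$
U\le\frac{64\,\psi\sqrt n}{\ln(n/\tau)}. \tag{5}
$$
With $y=U/(4B)$ and $z=n/\tau\ge2$, the claim reads $y\le2z/\ln z$. This holds if $y\le\sqrt z$, so assume $y>\sqrt z>1$.

Write $U_{j,T}=\sum_{s=j}^Tu_s$. Consider $j\le T$ in $I$ with $U_{j,T}\ge2B$. By (4), $S_{T,j}\ge U_{j,T}/2$. Lemma 1 at times $T$ and $N$, summed over $s=j,\dots,T$, gives $u_jS_{T,j}\le w_{T,j}U_{j,T}$. Hence
$$
\frac{w_{T,j}^2}{S_{T,j}}\ge\frac{u_j^2S_{T,j}}{U_{j,T}^2}\ge\frac{u_j^2}{2U_{j,T}} .
$$
Summing the inequalities $\Phi_T\le\delta$ with weights $u_T$, we obtain
$$
\delta U\ge\sum_{T\in I}u_T\Phi_T\ge\frac12\sum_{j\in I}u_j^2\sum_{\substack{j\le T\le n'\\U_{j,T}\ge2B}}\frac{u_T}{U_{j,T}} .
$$
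In the inner sum, $U_{j,T-1}\ge U_{j,T}-B\ge U_{j,T}/2$. So each term is at least $\frac12\ln(U_{j,T}/U_{j,T-1})$. The first term has $U_{j,T-1}<2B$. By telescoping, the inner sum is at least $\frac12\ln y$ for each $j$ with $U_{j,n'}\ge U/2$.

The other indices $j$ form a suffix of $I$ with total weight less than $U/2$. Thus the indices with $U_{j,n'}\ge U/2$ have total weight at least $U/2$. There are at most $n$ of them, so their squared weights sum to at least $U^2/(4n)$.

We conclude that $\delta U\ge U^2\ln y/(16n)$, that is, $y\ln y\le z/2$. Since $\ln y>\frac12\ln z$, (5) follows.

*Step 3: summation.* Let $r=N/\tau$. Using (2) and (4) with $n=T=n_0$, and then $\ln r\le4r^{1/4}/e$,
$$
\sum_{s\le n_0}u_s\le W_{n_0}+\frac{8\tau\psi}{\sqrt{n_0}}\le5\psi\sqrt{n_0}\le\frac{5\sqrt2\,\psi\sqrt N}{r^{1/4}}\le\frac{11\,\psi\sqrt N}{\ln r}.
$$
Now apply (5) to each $n=2^in_0<N$ with $i\ge0$. These values satisfy $\ln(n/\tau)\ge\frac12\ln r$, and their square roots sum to at most $3.42\sqrt N$. The lemma follows from $11+128\cdot3.42\le450$. ∎

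*Proof of Theorem 2.* Let $\varphi$ be the left-hand side and $\bar k=N(1-\bar\beta_N)$. By Theorem 1 and (2), either $\mathcal E_N\ge\frac12$ or $\mathcal E_N^2\ge\frac{W_N}{12N}\cdot\frac1{4W_N}$. So $\varphi\ge\frac17$, which settles the case $\bar k<16$.

Let $\bar k\ge16$ and $\tau=\lceil1/(1-\bar\beta_N)\rceil$. Then $r=N/\tau\ge\bar k/2\ge8$ and $\ln r\ge\frac12(1+\ln\bar k)$.

Consider the schedule up to time $N$ with the same momentum, no shrinking, and stepsizes $\rho_{k,N}\eta_k$. Its weights at time $T\le N$ are $\rho_{T,N}w_{T,s}$. So it has the same $W_N$, and $\Phi_T$ is replaced by $\rho_{T,N}\Phi_T\le\Phi_T$. By Theorem 1, Lemma 2 applies to it with $\psi=12\varphi$ and gives $W_N\le5400\,\varphi\sqrt N/\ln r$.

The second bound of Theorem 1 now yields
$$
\frac\varphi{\sqrt N}\ge\mathcal E_N\ge\min\left(\frac12,\frac{\ln r}{21600\,\varphi\sqrt N}\right).
$$
In both cases $\varphi^2\ge\ln r/21600\ge(1+\ln\bar k)/210^2$. ∎

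### 4.3 Shrinking Updates Are Necessary

**Theorem 3.** *For every schedule and all $1\le n\le N$,*
$$
\sum_{T=n}^N\left(\frac{GD}{T\,\mathcal E_T}\right)^2\le2^{13}\Big(1+\sum_{t=n+1}^N\lambda_t\Big).
$$

Theorems 2 and 3 immediately give the following.

**Corollary 2.** *If $\mathcal E_T\le CGD/\sqrt T$ for all $T$, then for all $1\le n\le N$,*
$$
1-\bar\beta_N\le\frac{e^{(210C)^2}}N\qquad\text{and}\qquad\sum_{t=n+1}^N\lambda_t\ge\frac{\ln(N/n)}{2^{13}C^2}-1 .
$$

FTRL-based SGDM has $1-\bar\beta_N=1/N$ and $\lambda_t=1/(t+1)$. So it uses the least possible order of both momentum and shrinking.

**Optimal stopping times are rare.** If $\lambda_t\equiv0$, Theorem 3 shows that for each $C$, the times $T$ with $\mathcal E_T\le CGD/\sqrt T$ have a finite sum of reciprocals. Hence they have density zero. This answers the unconstrained version of a question of Kornowski and Shamir (2026, Section 6), for every momentum schedule.

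The proof uses Hardy's inequality: $\sum_{t=1}^T\big(\frac1t\sum_{s\le t}a_s\big)^2\le4\sum_{s=1}^Ta_s^2$ for nonnegative $a_s$.

*Proof of Theorem 3.* If $W_T\le\frac12$, then $\mathcal E_T\ge\frac12$. These times contribute at most $\sum_T4/T^2<7$.

Otherwise, let $V_T=\sum_sw_{T,s}^2$. Theorem 1 and (2) give $4\mathcal E_T\ge1/W_T$ and $12\mathcal E_T\ge V_T/W_T$. Adding them,
$$
\frac1{(T\mathcal E_T)^2}\le256\,\frac{(W_T/T)^2}{(1+V_T)^2}. \tag{6}
$$

Consider an interval $[p,q]$ with $\sum_{t=p+1}^q\lambda_t\le\frac12$. For $p\le t\le T\le q$ we have $\rho_{t,T}\ge\frac12$, so (3) gives $W_t\le2\sum_{s\le t}w_{T,s}$. By Hardy's inequality,
$$
Y_T:=\sum_{t=p}^T(W_t/t)^2\le16V_T .
$$
With $Y_{p-1}=0$, the right-hand side of (6), summed over $[p,q]$, is at most
$$
256\sum_{T=p}^q\frac{Y_T-Y_{T-1}}{(1+Y_T/16)^2}\le256\int_0^\infty\frac{dy}{(1+y/16)^2}=2^{12}.
$$

Partition $[n,N]$ from left to right into maximal intervals of this kind. Each one except the last has $\sum_{t=p+1}^{q+1}\lambda_t>\frac12$, and these ranges are disjoint. So there are at most $1+2\sum_{t=n+1}^N\lambda_t$ intervals, and the bound follows. ∎

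## 5 Matching Upper Bounds

### 5.1 Convergence Rates

Under Assumption C, define for large $t$
$$
L_t=1+\ln k_t,\qquad\omega_t=\sqrt{\frac{L_t}t}=\sqrt{\frac{1+\ln(t(1-\beta_t))}t}.
$$

**Theorem 4.** *For every momentum schedule satisfying Assumption C, there are stepsizes and shrinking factors $\lambda_t=\Theta(1/t)$ such that $\overline{\mathcal E}_T\le10^5\,GD\,\omega_T$ for all large $T$.*

Since $L_t$ is eventually nondecreasing, Theorem 2 gives $\mathcal E_T\ge GD\,\omega_T/210$ for infinitely many $T$, whatever the stepsizes and shrinking factors. This proves our main result.

**Corollary 3 (Best rate for a given momentum).** *Under Assumption C,*
$$
\frac1{210}\le\inf_{(\eta_t),(\lambda_t)}\ \limsup_{T\to\infty}\frac{\mathcal E_T}{GD\,\omega_T}\le\inf_{(\eta_t),(\lambda_t)}\ \limsup_{T\to\infty}\frac{\overline{\mathcal E}_T}{GD\,\omega_T}\le10^5 .
$$

For example, the best rate is $\sqrt{\ln T/T}$ for constant momentum, and also for $\beta_t=1-t^{-a}$ with $0<a<1$. It is $\sqrt{\ln\ln T/T}$ for $\beta_t=1-(1+\ln t)/t$. It is $1/\sqrt T$ exactly when $t(1-\beta_t)$ is bounded.

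Without shrinking, SGD already matches Theorem 3.

**Theorem 5.** *Let $\varphi_t>0$ be nondecreasing with $\sum_{t\ge1}1/(t\varphi_t^2)\le1$. Then SGD with $\eta_t=D/(G\varphi_t\sqrt t)$ satisfies $\overline{\mathcal E}_T\le4GD\varphi_T/\sqrt T$ for all $T$.*

Combining Theorems 3 and 5, after rescaling $\varphi_t$, gives the following.

**Corollary 4 (Attainable rates without shrinking).** *For a positive nondecreasing sequence $\varphi_T$, the following are equivalent:*

1. *Some schedule with $\lambda_t\equiv0$ has $\mathcal E_T=O(\varphi_T/\sqrt T)$.*
2. *Some schedule with $\lambda_t\equiv\beta_t\equiv0$ has $\overline{\mathcal E}_T=O(\varphi_T/\sqrt T)$.*
3. *$\sum_T1/(T\varphi_T^2)<\infty$.*

In particular, no SGDM schedule without shrinking attains $O(\sqrt{\ln T\,\ln\ln T/T})$.

### 5.2 Proofs

We use a weighted form of the suffix-averaging argument of Shamir and Zhang (2013).

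**Lemma 3.** *Let $a\le q\le T$. For $a\le t\le T$, let $\gamma_t>0$, $c_t\ge0$, $F_t\in\mathbb R$ and $\Gamma_t=\sum_{s=t}^T\gamma_s$. Suppose that*
$$
\sum_{t=a}^T\gamma_tF_t\le R+\sum_{t=a}^Tc_t,\qquad\sum_{t=j+1}^T\gamma_t(F_t-F_j)\le\sum_{t=j}^Tc_t\quad(a\le j<q).
$$
*Then*
$$
\frac1{\Gamma_q}\sum_{t=q}^T\gamma_tF_t\le\frac R{\Gamma_a}+\sum_{t=a}^T\frac{c_t}{\Gamma_{\min(t+1,q)}} .
$$

*Proof.* Let $A_j=\Gamma_j^{-1}\sum_{t\ge j}\gamma_tF_t$. Then $A_{j+1}-A_j=(\Gamma_{j+1}^{-1}-\Gamma_j^{-1})\sum_{t>j}\gamma_t(F_t-F_j)$. Summing over $a\le j<q$ gives $A_q-A_a\le\sum_tc_t(\Gamma_{\min(t+1,q)}^{-1}-\Gamma_a^{-1})$. Adding the assumed bound on $A_a$ proves the claim. ∎

*Proof of Theorem 5.* Let $F_t=\mathbb Ef(x_t)-f^\star$. Set $\gamma_t=\eta_t$ for $t\le T$ and $\gamma_{T+1}=\eta_T$. Running SGD with the stepsizes $\gamma_t$ does not change $x_1,\dots,x_{T+1}$. For $y=x^\star$, or $y=x_j$ with $j\le t$, expanding the square gives
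$$
\gamma_t\,\mathbb E[f(x_t)-f(y)]\le\tfrac12\mathbb E\|x_t-y\|^2-\tfrac12\mathbb E\|x_{t+1}-y\|^2+\tfrac12\gamma_t^2 .
$$
So Lemma 3 applies on $[1,T+1]$ with $q=T+1$, $R=\frac12$ and $c_t=\gamma_t^2/2$. It yields
$$
F_{T+1}\le\frac1{2T\eta_T}+\frac1{2\eta_T}\sum_{t=1}^T\frac{\eta_t^2}{T+1-t}+\frac{\eta_T}2 .
$$
Since $\sum_t\eta_t^2\le1$, the terms with $t\le T/2$ contribute at most $2/T$ to the sum.

The assumptions imply $\varphi_t^2\ge H_t$, the $t$-th harmonic number. For $t>T/2$ we have $H_t\ge H_T/2$, so $\eta_t^2\le4/(TH_T)$. These terms contribute at most $4/T$. Finally, $\eta_T\le1/(T\eta_T)=\varphi_T/\sqrt T$. ∎

*Proof of Theorem 4.* Write $\nu_t=1-\beta_t$, and let $\Lambda=400$ and $K=8\Lambda$. By Assumption C, one of the following two cases holds.

**Case 1: $k_t\le K$ for all large $t$.** Here FTRL-based SGDM suffices. The argument is essentially that of Nesterov and Shikhman (2015) and Li (2022).

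Take $\mu_t=K/\sqrt t$, $\lambda_t=\nu_{t+1}$ and $\eta_t=\lambda_t/\mu_t$. Then $x_t=\beta_tx_{t-1}-\nu_tm_{t-1}/\mu_{t-1}$. With $\Delta_t=\mathbb Ef(x_t)-f^\star$, convexity gives
$$
\Delta_t-\beta_t\Delta_{t-1}\le\mathbb E\langle g_t,x_t-\beta_tx_{t-1}-\nu_tx^\star\rangle=-\nu_t\,\mathbb E\langle g_t,m_{t-1}/\mu_{t-1}+x^\star\rangle .
$$
Define
$$
Z_t=\Delta_t+\mathbb E\langle m_t,x^\star\rangle+\frac{\mathbb E\|m_t\|^2}{2\mu_t}\ \ge\ \Delta_t-\frac{\mu_t}2 .
$$
For large $t$ we have $\frac12\le\beta_t\le1-\frac1t$, so $\mu_t\ge\beta_t\mu_{t-1}$. We use this in the last term of $Z_t$ and expand $m_t$. The inner products with $g_t$ cancel, and
$$
Z_t\le\beta_tZ_{t-1}+\frac{\nu_t^2}{2\beta_t\mu_{t-1}}\le\beta_tZ_{t-1}+Kt^{-3/2}.
$$
Thus $t\max(Z_t,0)\le(t-1)\max(Z_{t-1},0)+K/\sqrt t$. Summing gives $\Delta_t\le2.5K/\sqrt t+O(1/t)$, uniformly over instances. Since $\omega_t\ge1/\sqrt t$, the claim follows.

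**Case 2: $k_t$ is nondecreasing and at least $K$ for $t\ge t_0$.** Note that $t_0\ge K$. Let $\tau_t=1/\nu_t=t/k_t$. For $t\ge t_0$, the sequence $\omega_t^2=\nu_t(1+\ln k_t)/k_t$ is nonincreasing.

Set $\eta_t=\lambda_t=0$ for $t<t_0$. For $t\ge t_0$, set
$$
\eta_t=\frac1{\sqrt{tL_t}},\qquad\varepsilon_t=\Lambda\omega_t,\qquad\lambda_t=\eta_t\mu_t,
$$
where $\mu_{t_0}=\varepsilon_{t_0}$ and $\mu_t=\beta_t\mu_{t-1}+\nu_t\varepsilon_t$ afterwards.

Since $L_t$ is nondecreasing and $\beta_t\le1-1/t$, we have $\beta_t\varepsilon_{t-1}\le\sqrt{\beta_t}\,\varepsilon_t$. Together with $2\sqrt{\beta_t}+\nu_t\le2$ and $\varepsilon_{t-1}\ge\varepsilon_t$, this gives $\varepsilon_t\le\mu_t\le2\varepsilon_t$ by induction. Hence $\Lambda/t\le\lambda_t\le2\Lambda/t\le\frac14$.

*Step 1: shrinking acts as regularization.* Define
$$
\tilde m_t=m_t+\mu_tx_t,\qquad\tilde g_t=g_t+\varepsilon_tx_t,\qquad\tilde\beta_t=\beta_t(1-\lambda_{t-1}).
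$$
Substituting in (1) gives
$$
x_{t+1}=x_t-\eta_t\tilde m_t\quad(t\ge t_0),\qquad\tilde m_t=\tilde\beta_t\tilde m_{t-1}+\nu_t\tilde g_t\quad(t>t_0). \tag{7}
$$
We have $x_{t_0}=0$, $\mathbb E\|m_t\|^2\le1$ and $x_{t+1}=(1-\lambda_t)x_t-\lambda_tm_t/\mu_t$. By induction and convexity, $\mathbb E\|x_t\|^2\le\varepsilon_t^{-2}$. Therefore $\mathbb E\|\tilde g_t\|^2\le4$.

Let $f_t(x)=f(x)+\varepsilon_t\|x\|^2/2$ and $F_t=\mathbb Ef_t(x_t)-f^\star\ge0$. Then $\mathbb E_t\tilde g_t\in\partial f_t(x_t)$, and $f_t\le f_j$ for $t_0\le j\le t$. For such $j$ and $t$,
$$
\mathbb E\langle\tilde g_t,x_t-x_j\rangle\ge F_t-F_j,\qquad\mathbb E\langle\tilde g_t,x_t-x^\star\rangle\ge F_t-\varepsilon_t/2. \tag{8}
$$

*Step 2: an energy inequality.* Let $P_t=\mathbb E\|\tilde m_t\|^2$ and $\Psi_t=F_t+\eta_t\tau_tP_t/2$. For $t>t_0$, Young's inequality gives
$$
2\tilde\beta_t\nu_t\langle\tilde g_t,\tilde m_{t-1}\rangle\le2\nu_t\langle\tilde g_t,\tilde m_{t-1}\rangle+\tfrac14(1-\tilde\beta_t)^2\|\tilde m_{t-1}\|^2+4\nu_t^2\|\tilde g_t\|^2 .
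$$
Also, $\tilde\beta_t^2+\frac14(1-\tilde\beta_t)^2\le1-\frac34(1-\tilde\beta_t)\le1-\frac34\nu_t$. Expanding $\|\tilde m_t\|^2$ by (7) and using (8) with $j=t-1$, we get
$$
P_t\le\big(1-\tfrac34\nu_t\big)P_{t-1}-\frac{2\nu_t}{\eta_{t-1}}(F_t-F_{t-1})+20\nu_t^2 .
$$
Multiply by $\eta_{t-1}\tau_t/2$. Since $\eta_t\le\eta_{t-1}$ and $\tau_t\le t/k_{t-1}\le\tau_{t-1}+\frac14$,
$$
\Psi_t\le\Psi_{t-1}-\tfrac14\eta_{t-1}P_{t-1}+10\,\eta_{t-1}/\tau_t. \tag{9}
$$

Fix $T\ge2t_0$. Write $\eta,\tau,\omega$ for $\eta_T,\tau_T,\omega_T$, so that $\eta\omega=1/T$ and $\eta L_T=\omega$. Set
$$
p=\lceil T/2\rceil,\qquad n=\lceil\Lambda\tau\rceil,\qquad q=T-n+1,\qquad M=\max_{p\le t\le T}\Psi_t .
$$
Since $T\ge8\Lambda\tau$, we have $n\le2\Lambda\tau\le T/4$ and $q>p$. On $[p,T]$, monotonicity of $k_t$, $\nu_t$ and $\omega_t$ gives
$$
\eta\le\eta_t\le2\eta,\qquad\tau/2\le\tau_t\le\tau,\qquad\omega\le\omega_t\le\sqrt2\,\omega .
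$$
So (9) implies
$$
0\le\eta_tP_t\le4(\Psi_t-\Psi_{t+1})+160\,\eta/\tau,\qquad p\le t<T. \tag{10}
$$
The weights $1/\max(T-t,n)$ are nondecreasing in $t$ and at most $1/n$. Their sum over $p\le t<T$ is at most $1+\ln(T/n)\le L_T$. Summing (10) by parts, with $0\le\Psi_t\le M$, gives
$$
\Sigma:=\tau\sum_{t=p}^{T-1}\frac{\eta_tP_t}{\max(T-t,n)}\le\frac{4\tau M}n+160\,\eta L_T\le\frac{4M}\Lambda+160\,\omega. \tag{11}
$$

*Step 3: the average of $F_t$ over the last $n$ steps.* Define $r_T=\eta\tau$ and $r_{t-1}=\eta_{t-1}+\tilde\beta_tr_t$ for $p<t\le T$. In this range,
$$
1/\tau\le1-\tilde\beta_t\le\nu_t+\lambda_{t-1}\le2/\tau+4\Lambda/T\le3/\tau .
$$
Backward induction gives $\eta\tau/3\le r_t\le2\eta\tau$. Hence $\gamma_t:=\nu_tr_t$ lies in $[\eta/3,4\eta]$.

We use the auxiliary sequence $z_t=x_t-r_t\tilde m_t$, a standard device for Heavy Ball methods (see, e.g., Sebbouh et al., 2021). By (7),
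$$
z_{t-1}=x_t-(r_{t-1}-\eta_{t-1})\tilde m_{t-1},\qquad z_t=z_{t-1}-\gamma_t\tilde g_t .
$$
Thus, for every $y$,
$$
2\gamma_t\langle\tilde g_t,x_t-y\rangle=\|z_{t-1}-y\|^2-\|z_t-y\|^2+r_t^2\|\tilde m_t\|^2-(r_{t-1}-\eta_{t-1})^2\|\tilde m_{t-1}\|^2 .
$$
For $t<T$, let $c_t=\frac12(r_t^2-(r_t-\eta_t)^2)P_t$, so that $0\le c_t\le2\eta\tau\,\eta_tP_t$. Let $c_T=\frac12r_T^2P_T\le\eta\tau M$. Summing the identity, for $p\le j<T$,
$$
\sum_{t=j+1}^T\gamma_t\,\mathbb E\langle\tilde g_t,x_t-y\rangle\le\tfrac12\mathbb E\|z_j-y\|^2-\tfrac12(r_j-\eta_j)^2P_j+\sum_{t=j+1}^Tc_t .
$$
For $y=x_j$, the right-hand side equals $\sum_{t=j}^Tc_t$. Taking also $y=x^\star$ with $j=p$, and using (8), we see that Lemma 3 applies with $a=p+1$ and
$$
R=\tfrac12\mathbb E\|z_p-x^\star\|^2+\tfrac12\sum_{t=p+1}^T\gamma_t\varepsilon_t .
$$

From $\Psi_p\le M$ we get $\mathbb E\|x_p\|^2\le2M/(\Lambda\omega)$ and $r_p^2P_p\le16\eta\tau M$. Moreover, $\Gamma_{p+1}\ge\eta T/9=1/(9\omega)$ and $\omega\eta\tau\le1/(8\Lambda)$. Hence
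$$
\frac R{\Gamma_{p+1}}\le\frac{27\omega}2\Big(1+\frac{2M}{\Lambda\omega}+16\eta\tau M\Big)+\frac{\Lambda\omega}{\sqrt2}\le\Lambda\omega+\frac{54M}\Lambda .
$$
Since $\Gamma_{\min(t+1,q)}\ge\frac\eta3\max(T-t,n)$, Lemma 3 gives
$$
\frac1{\Gamma_q}\sum_{t=q}^T\gamma_tF_t\le\Lambda\omega+\frac{57M}\Lambda+6\Sigma. \tag{12}
$$

*Step 4: from the average to the last iterate.* For $q\le t\le T$ we have $\gamma_t/\Gamma_q\le12/n$. Treating $t=T$ separately,
$$
\frac1{\Gamma_q}\sum_{t=q}^T\gamma_t\,\frac{\eta_t\tau_tP_t}2\le\frac{12M}\Lambda+6\Sigma .
$$
Add this to (12) and use (11). Some $t\in[q,T]$ then satisfies
$$
\Psi_t\le(\Lambda+1920)\,\omega+117M/\Lambda .
$$
By (10), $\Psi_T\le\Psi_t+40n\eta/\tau\le\Psi_t+80\Lambda\omega$.

Let $s_t$ be the supremum of $\Psi_t/\omega_t$ over all instances, which is finite by Step 1. We have $M\le\sqrt2\,\omega\max_{p\le t\le T}s_t$ and $117\sqrt2/\Lambda<\frac12$. Therefore
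$$
s_T\le35000+\tfrac12\max_{T/2\le t\le T}s_t,\qquad T\ge2t_0 .
$$
If $\max_{t_0\le t\le N}s_t$ is attained at some $T\ge2t_0$, it is at most $70000$. So $(s_t)$ is bounded, and taking upper limits gives $\limsup_Ts_T\le70000$. Finally, $\overline{\mathcal E}_T\le s_{T+1}\omega_{T+1}\le s_{T+1}\omega_T$. ∎

## 6 Conclusion

We extended the last-iterate lower bound for SGDM from constant momentum and polynomial stepsizes to all predetermined schedules. For each regular momentum schedule we found the best anytime rate up to universal constants, which we did not optimize. Without shrinking, momentum attains no rate $\varphi_T/\sqrt T$ with nondecreasing $\varphi_T$ that SGD does not attain.

Our results concern unconstrained problems and scalar, predetermined schedules. As in Li (2022), the hard function depends on $T$ and has dimension $T$. We do not address projections, fixed dimension, or stepsizes that depend on the observed gradients.
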